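\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\X}{\mathcal X}
\newcommand{\HH}{\mathcal H}
\newcommand{\LL}{\mathcal L}
\newcommand{\EE}{\mathcal E}
\newcommand{\BB}{\mathcal B}
\newcommand{\List}{\mathcal S}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Img}{\mathrm{Im}}
\newcommand{\VC}{\mathrm{VC}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{asp}{Assumption}[section]
\newtheorem{conj}{Conjecture}[section]

\title{Feasibility of Multi-Task Learning under Unknown Transports:\\ The Ben-David--Schuller Conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}

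\begin{document}
\maketitle

\begin{abstract}
A classical model of multi-task learning views all tasks as one distribution seen through unknown transformations from a group. Ben-David and Schuller conjectured in 2003 that, for every class of finite VC dimension, enough tasks bring the dimension paid by each task down to that of a single orbit of the group. This paper disproves the conjecture. It treats an orbit as a frozen model between an input and an output transport, and eliminates the transports through the image of the model. The conjecture fails for shifts of the integer plane and for every infinite affine group. The failure affects all algorithms: there are classes of VC dimension at most $m+2$, with orbits of dimension one, for which no number of noiseless tasks with $m$ examples each allows a learner to beat a coin toss. The paper then determines, up to a polynomial, the cost of pooling the tasks when there are $K$ orbits. The overhead in sample size is $(\log\log K)^{\Theta(1)}$, exponentially smaller than the $\log K$ in existing bounds.
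\end{abstract}

\section{Introduction}

Multi-task learning uses data from many tasks to make up for a shortage of data in each. An early precise notion of related tasks is due to Ben-David, Gehrke and Schuller \cite{bgs} and Ben-David and Schuller \cite{bs}; see also \cite{bb}. All tasks come from a single distribution, and each is observed through its own unknown transformation from a known group. The group splits the hypothesis class into orbits. The tasks can choose an orbit together, after which each only has to choose a member of it.

The gain from this procedure is measured by Baxter's dimension $d(n)$ for $n$ tasks \cite{baxter}. It lies between the largest VC dimension $d$ of an orbit and the VC dimension $D$ of the whole class, and it bounds the number of examples needed per task \cite{bs}. Ben-David and Schuller conjectured that $d(n)=d$ for all large $n$ whenever $D$ is finite. They proved this for concepts of uniformly bounded size, and \cite{bgs} bounded $d(n)$ for finite groups and for finitely many orbits.\footnote{The conjecture and the results of \cite{bgs,bs} are paraphrased from memory, in our notation. No proof below depends on those results.}

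More recent work treats other forms of relatedness. For example, \cite{maurer} bounded the benefit of a shared representation; \cite{ali} characterized multi-task learning with a shared representation by the VC dimension of a composite class; \cite{alon} analyzed empirical risk minimization over finite families of classes; and \cite{hk,hx} proved limits on adaptation when tasks share an optimal classifier. Their lower bounds do not require the tasks to be transformed copies of one distribution. For $K$ orbits and $m$ examples per task, the uniform convergence arguments in this literature give an excess risk of order
\begin{equation}\label{eq:old}
\sqrt{d/m}+\sqrt{\log K/(nm)},
\end{equation}
up to logarithmic factors.

To our knowledge, the conjecture has remained open, and so has the statistical question behind it: can small samples from differently transformed copies of a task always be pooled?

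\paragraph{Our work.}
This paper answers both questions, in the transport notation of Cao, Gu and Guo \cite{cgg}. They write a transferred model as a frozen model between an input and an output transport. They prove that an optimal transfer exists by eliminating the input transport: each input selects its own best point in the image of the frozen model. We perform a similar elimination once per task. It turns $d(n)$ into a covering problem for images, and it gives each frozen model a risk that is the same for all tasks. There are three main results.

First, the conjecture is false. For every $q\ge2$ there is a class with $d=1$ and $d(n)=D=q$ for all $n$ (Theorem \ref{thm:counter}). Among affine groups, the conjecture holds exactly for the finite ones (Corollary \ref{cor:affine}).

Second, no algorithm repairs it. There is a class with $d=1$ and $D\le m+2$ whose minimax error with $m$ examples per task is $1/2$ for every number of tasks (Theorem \ref{thm:lower}).

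Third, such failures require a doubly exponential number of orbits. We replace the dependence on $\log K$ in \eqref{eq:old} by a polynomial in $\log\log K$ (Theorem \ref{thm:upper}), and show that a power of $\log\log K$ is necessary (Corollary \ref{cor:overhead}).

\section{Mathematical framework of learning from related tasks}

We consider binary classification and identify a classifier with the set on which it equals $1$. We write $[N]=\{1,\dots,N\}$. Logarithms are natural unless a base is shown.

\subsection{Examples of related tasks}

\paragraph{Uncalibrated sensors.}
An input $(t,u)\in\Z^2$ consists of a channel and a reading. All sensors observe the same population, but each adds its own unknown offset to the readings. The group consists of the \emph{vertical shifts} $(t,u)\mapsto(t,u+v)$, $v\in\Z$.

\paragraph{Changes of viewpoint.}
Inputs lie in $\R^p$, and each task records them in its own coordinate system. The group consists of invertible affine maps, such as translations or rotations.

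\subsection{Mathematical framework for related tasks}

\subsubsection{Transports and orbits}

\begin{defn}[Transport]
A transport on an input space $\X$ is a map $T(x,y)=(T^X(x),T^Y(x,y))$ of $\X\times\{0,1\}$, where $T^X$ is a bijection of $\X$ and each $T^Y(x,\cdot)$ is a permutation of $\{0,1\}$. It turns a model $h:\X\to\{0,1\}$ into the transferred model
\[
h^T(x)=T^Y\big(x,h(T^X(x))\big).
\]
\end{defn}

This is the three-step composition of \cite{cgg}, with invertible maps. The setting of \cite{bs} is the case $T^Y(x,y)=y$, and all our counterexamples belong to it.

Fix a group $\T$ of transports and a class $\HH$ that is closed under $h\mapsto h^T$ for $T\in\T$. Every permutation of $\{0,1\}$ is its own inverse, so
\begin{equation}\label{eq:graph}
\mathrm{graph}(h^T)=T^{-1}(\mathrm{graph}(h)).
\end{equation}
Hence the orbits $[h]=\{h^T:T\in\T\}$ partition $\HH$. Let $\Theta$ be the set of orbits, and put
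\[
d=\sup_{\theta\in\Theta}\VC(\theta),\qquad D=\VC(\HH).
\]

\begin{defn}[Dimension for $n$ tasks]
The number $d(n)$ is the largest $k$ for which there are rows $\bar x_1,\dots,\bar x_n\in\X^k$ with the following property. For all patterns $\bar y_1,\dots,\bar y_n\in\{0,1\}^k$, there are $h\in\HH$ and $T_1,\dots,T_n\in\T$ such that $h^{T_i}(\bar x_i)=\bar y_i$ for every $i$. Models act on rows coordinatewise.
\end{defn}

Repeating a row shattered by one orbit shows that $d\le d(n)$. Each row in the definition is shattered by $\HH$, so $d(n)\le D$.

\begin{conj}[Ben-David and Schuller \cite{bs}]\label{conj}
If $D<\infty$, then $d(n)=d$ for all sufficiently large $n$.
\end{conj}

\subsubsection{Source and target tasks}

In all statistical statements $\X$ is countable. A task is a distribution $P$ on $\X\times\{0,1\}$. A predictor $f:\X\to[0,1]$ gives the probability of answering $1$, and its risk is $\LL_P(f)=\E_P|f(X)-Y|$.

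Tasks $P_1,\dots,P_n$ are \emph{related} if each $P_i$ is the push-forward $(T_i)_\#P_1$ for some $T_i\in\T$. Task $1$ is the target and the others are sources. A learner knows $\HH$ and $\T$. It receives $m$ examples from each task, all independent, and returns a predictor $\hat f$.

\begin{defn}[Minimax excess risk]
With the infimum taken over all learners,
\[
\EE(n,m)=\inf_{\hat f}\ \sup_{P_1,\dots,P_n\ \mathrm{related}}\Big(\E\,\LL_{P_1}(\hat f)-\inf_{h\in\HH}\LL_{P_1}(h)\Big).
\]
\end{defn}

Randomized and improper learners are included. A coin toss gives $\EE(n,m)\le1/2$.

\subsection{Related tasks through the image of a frozen model}

The \emph{image} of an orbit $\theta$ on a row $\bar x\in\X^k$ is $\Img_\theta(\bar x)=\{g(\bar x):g\in\theta\}$.

\begin{lem}[Elimination of the transports]\label{lem:elim}
\begin{enumerate}
\item We have $d(n)\ge k$ if and only if some rows $\bar x_1,\dots,\bar x_n\in\X^k$ satisfy
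\begin{equation}\label{eq:cover}
\bigcup_{\theta\in\Theta}\ \prod_{i=1}^n\Img_\theta(\bar x_i)=\big(\{0,1\}^k\big)^n.
\end{equation}
\item For related tasks, the transfer risk $\LL([h]):=\inf_{T\in\T}\LL_{P_i}(h^T)$ does not depend on $i$.
\end{enumerate}
\end{lem}

\begin{proof}
Once $h$ is frozen, each $T_i$ independently selects any element of $\Img_{[h]}(\bar x_i)$. Also, \eqref{eq:cover} is preserved when the rows are shortened. This proves the first claim. By \eqref{eq:graph}, $\LL_{P_i}(h^T)=\LL_{(TT_i)_\#P_1}(h)$. As $T$ ranges over $\T$, so does $TT_i$, which proves the second.
\end{proof}

We will often use the following observation:
\begin{equation}\label{eq:meet}
\text{if distinct sets in a family share at most $j$ points, its VC dimension is at most $j+1$.}
\end{equation}
Indeed, shattering $j+2$ points requires two distinct sets that share $j+1$ of them.

Return to the sensors, and take a model with at most one positive point in each channel. Its vertical shifts are pairwise disjoint, so its orbit has VC dimension at most one. Yet it can store any number of patterns at different heights, and each task can select a different one. This is the source of the counterexample.

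\section{Feasibility of learning from related tasks}

\subsection{Failure of the conjecture}

\begin{thm}\label{thm:counter}
Let $\T$ be the group of vertical shifts of $\Z^2$. For every $q\ge2$ there is a class $\HH$, closed under $\T$, with $d=1$ and $d(n)=D=q$ for all $n\ge1$.
\end{thm}

\begin{proof}[Proof of Theorem \ref{thm:counter}]
For later use, we give the construction for any infinite group $\Gamma$ with identity $1_\Gamma$, acting on $\Z\times\Gamma$ by $u(t,s)=(t,us)$. The theorem is the case $\Gamma=\Z$.

Choose pairwise disjoint sets $I_{n,i}\subset\Z$ of size $q$, for $n\ge1$ and $i\in[n]$. Fix $n$. For each $A\subset\bigcup_{i}I_{n,i}$, choose $s_{A,1},\dots,s_{A,n}\in\Gamma$ so that
\begin{equation}\label{eq:sidon}
\text{for $A\neq A'$, the $n$ elements $s_{A,i}\,s_{A',i}^{-1}$, $i\in[n]$, are distinct.}
\end{equation}
This can be done greedily, as for Sidon sets. Order the subsets $A$. When choosing $s_{A,i}$, avoid the finitely many values $s_{A,j}s_{A',j}^{-1}s_{A',i}$ with $j<i$ and $A'$ earlier than $A$. Define
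\[
B_{n,A}=\{(t,s_{A,i}):\ i\in[n],\ t\in A\cap I_{n,i}\}.
\]
Let $\BB$ consist of all translates $uB_{n,A}$, over all $n$, $A$ and $u\in\Gamma$, and take $\HH=\BB$.

Sets with different $n$ are disjoint. If $uB_{n,A}$ and $u'B_{n,A'}$ share a point whose first coordinate is in $I_{n,i}$, then $s_{A,i}s_{A',i}^{-1}=u^{-1}u'$. For $A=A'$ this forces $u=u'$. For $A\ne A'$ it holds for at most one $i$, by \eqref{eq:sidon}. Therefore:
\begin{itemize}
\item[(a)] distinct sets in the same orbit are disjoint;
\item[(b)] the common points of two distinct sets in $\BB$ lie above a single $I_{n,i}$, and so number at most $q$.
\end{itemize}
By (a) and \eqref{eq:meet}, $d\le1$. The orbit of a nonempty set shatters a point, so $d=1$.

Suppose that $q+1\ge3$ points are shattered. They all lie in some $B\in\BB$, and any two of them also lie in a set other than $B$. By (b), they all lie above the same $I_{n,i}$. But $B$ has at most $q$ points there. Hence $D\le q$.

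Finally, let $\bar x_i=((t,1_\Gamma))_{t\in I_{n,i}}$. On this row, the translate $s_{A,i}^{-1}B_{n,A}$ has the pattern $A\cap I_{n,i}$. Since $A$ is arbitrary, \eqref{eq:cover} holds with $k=q$. Thus $q\le d(n)\le D\le q$.
\end{proof}

\subsection{Infeasibility for all learners}

Theorem \ref{thm:counter} does not yet rule out a better algorithm. The rows in the definition of $d(n)$ are unrelated, whereas related tasks must be copies of one distribution, inputs included. The next theorem respects this constraint.

\begin{thm}\label{thm:lower}
Let $\T$ be the group of vertical shifts of $\Z^2$, and let $m\ge1$.
\begin{enumerate}
\item For $n\ge1$ and $0<\delta<1/2$, put $N=\lceil(nm+1)^2/\delta\rceil$. There is a class, closed under $\T$, with $d=1$, $D\le m+2$ and at most $2^{N^{nm+1}}$ orbits, such that $\EE(n,m)\ge1/2-\delta$.
\item There is a single class, closed under $\T$, with $d=1$ and $D\le m+2$, such that $\EE(n,m)=1/2$ for all $n$.
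\end{enumerate}
Both bounds hold for tasks on which some model in the class has zero risk.
\end{thm}

The construction reserves one secret bit for each possible outcome of the sampling, in the spirit of replicated secret sharing \cite{isn}. On that outcome, flipping the bit only shifts the inputs of each task by a constant, and the unknown transports absorb these shifts.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\emph{Step 1. The class.}
A \emph{scenario} $\tau$ is a list of $nm+1$ distinct elements of $[N]$: first $m$ training channels for each task, and then a test channel $t^*(\tau)$. Let $J_i(\tau)$ be the set of training channels of task $i$, with $t^*(\tau)$ added when $i=1$. Define
\[
c_\tau(t)=\begin{cases}N+i,&t\in J_i(\tau),\\ t,&t\in[N]\setminus\bigcup_iJ_i(\tau).\end{cases}
\]
Every level set of $c_\tau$ has at most $m+1$ elements. Number the scenarios by $j(\tau)\in[N_0]$, where $N_0\le N^{nm+1}$, and put $\beta=N+n$. For a vector $\gamma=(\gamma_\tau)$ of bits, define
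\[
\varphi_\gamma(t)=\sum_\tau\gamma_\tau\,\beta^{j(\tau)}c_\tau(t),
\qquad
y_\gamma(t)=\Big(\sum_{\tau:\,t^*(\tau)=t}\gamma_\tau\Big)\bmod2.
\]
The class consists of the sets
\[
h_{\gamma,v}=\{(t,\varphi_\gamma(t)+v):\ t\in[N],\ y_\gamma(t)=1\},\qquad v\in\Z.
\]
It is closed under vertical shifts and has at most $2^{N_0}$ orbits.

\emph{Step 2. Its dimensions.}
Distinct sets with the same $\gamma$ are disjoint, and some are nonempty, so $d=1$. Let $\gamma\ne\gamma'$, and let $J$ be the set of channels in which $h_{\gamma,v}$ and $h_{\gamma',v'}$ share a point. Then $\varphi_\gamma-\varphi_{\gamma'}$ is constant on $J$. Thus for $t,t'\in J$,
\[
\sum_\tau\beta^{j(\tau)}(\gamma_\tau-\gamma'_\tau)\big(c_\tau(t)-c_\tau(t')\big)=0.
\]
The coefficients of the powers of $\beta$ are integers of absolute value less than $\beta$. They all vanish, since otherwise the lowest nonzero one would be divisible by $\beta$. Taking $\tau$ with $\gamma_\tau\neq\gamma'_\tau$, we find that $c_\tau$ is constant on $J$. Hence $|J|\le m+1$, and $D\le m+2$ by \eqref{eq:meet}.

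\emph{Step 3. The tasks.}
Draw $\gamma$ uniformly. Independently, draw $v_1,\dots,v_n$ uniformly and independently from $[M]$, where $M\ge n\beta^{N_0+1}/\delta$. Let $P_i$ be the law of
\[
\big((t,\varphi_\gamma(t)+v_i),\ y_\gamma(t)\big),\qquad t\text{ uniform on }[N].
\]
These tasks are related, and $h_{\gamma,v_i}$ has zero risk on $P_i$.

Draw the training data and one test example from $P_1$. Their $nm+1$ channels are independent of $(\gamma,v_1,\dots,v_n)$. With probability at least $1-(nm+1)^2/(2N)\ge1-\delta/2$, they are distinct and form a scenario $\tau$. Condition on $\tau$ and on all bits of $\gamma$ except $\gamma_\tau$, which remains a fair bit.

The training labels are now fixed. The test label is a fixed bit plus $\gamma_\tau$ modulo $2$. Since $c_\tau$ is constant on each $J_i(\tau)$, the training inputs and the test input are fixed functions of
\[
w_i=v_i+\gamma_\tau\,\beta^{j(\tau)}(N+i),\qquad i\in[n].
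\]
The laws of $(w_1,\dots,w_n)$ under $\gamma_\tau=0$ and $\gamma_\tau=1$ are within total variation distance $n\beta^{N_0+1}/M\le\delta$. So every learner errs with conditional probability at least $(1-\delta)/2$. Its average risk is at least $(1-\delta/2)(1-\delta)/2\ge1/2-\delta$, which proves the first claim.

\emph{Step 4. One class for all $n$.}
Place the classes for all $n\ge1$ and $\delta\in\{1/3,1/4,\dots\}$ on disjoint sets of channels, and take their union. Sets from different classes are disjoint, so still $d=1$ and $D\le m+2$. Step 3 applies for every $n$ and every such $\delta$.
\end{proof}

\subsection{Feasibility at a doubly logarithmic cost}

The number of orbits in Theorem \ref{thm:lower} is doubly exponential in the sample size. We now show that this is unavoidable.

\begin{asp}\label{asp}
\begin{enumerate}
\item The input space $\X$ is countable;
\item $1\le d\le D<\infty$;
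\item there are at most $K$ orbits, where $3\le K<\infty$.
\end{enumerate}
\end{asp}

The class and the group may be infinite, and the labels may be arbitrarily noisy.

\begin{thm}\label{thm:upper}
There is a universal constant $C$ such that, under Assumption \ref{asp}, for all integers $r\ge1$, $n\ge4r$ and $m\ge2$,
\[
\EE(n,m)\le C\left(r\sqrt{\frac dm}+\frac{r^2(\log K)^{1/r}D}{nm}+\sqrt{\frac D{nm}\log\Big(e+\frac{nm}D\Big)}\right).
\]
\end{thm}

For $r=\lceil\log\log K\rceil$, the factor $(\log K)^{1/r}$ is at most $e$. The proof uses five standard facts.

\begin{itemize}
\item[(F1)] There is a universal $c$ such that, for a class of VC dimension at most $v\ge1$ and $k$ i.i.d.\ examples, the expected largest gap between risk and empirical risk is at most $c\sqrt{v/k}$ \cite{dl}. An empirical risk minimizer thus has expected excess risk at most $2c\sqrt{v/k}$.
\item[(F2)] For every distribution $Q$ on $\X$ and $0<\eta<1$, there is $\mathcal C\subset\HH$ such that each $g\in\HH$ has some $g'\in\mathcal C$ with $Q(g\ne g')\le\eta$, and $|\mathcal C|\le e(D+1)(2e/\eta)^D$ \cite{haussler}. In particular, $\log|\mathcal C|\le D(4+\log(1/\eta))$.
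\item[(F3)] For distributions $\mu,\nu$ and bounded $\psi$, the Donsker--Varadhan inequality gives $\E_\mu\psi\le\mathrm{KL}(\mu\|\nu)+\log\E_\nu e^\psi$ \cite{blm}.
\item[(F4)] If a function $F$ of $N$ independent variables changes by at most $1/N$ when one variable changes, then $\E e^{t(\E F-F)}\le e^{t^2/(8N)}$ \cite{blm}. For at most $e^\ell$ such functions, it follows that $\E\max_F(\E F-F)\le\sqrt{\ell/(2N)}$.
\item[(F5)] Let $F(a,\pi)$ be affine in each argument and continuous in $a$, where $a$ ranges over a compact convex Hausdorff set and $\pi$ over a convex set. Then $\min_a\sup_\pi F=\sup_\pi\min_aF$ \cite{fan}.
\end{itemize}

Suppose first that the tuple $\omega=(P_1,\dots,P_n)$ of related tasks is drawn from a known, finitely supported prior. All random variables below are then discrete. The transfer risk $\LL(\theta)$ of Lemma \ref{lem:elim} depends on $\omega$, and expectations include the prior.

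The learner keeps a list of orbits. If the list is short, some new input carries little information about its best orbit. A cover of $\HH$ under the predictive law of that input then contains a good model for the task from which the input came. By Lemma \ref{lem:elim}, the orbit of this model is good for \emph{every} task. So the orbits of the cover can replace the list. Learning from a cover goes back to \cite{bi}, and the change of measure is the one used in information-theoretic generalization bounds \cite{xr,bmnsy}.

\begin{lem}[List reduction]\label{lem:list}
Let $m\ge2$, $k=\lfloor m/2\rfloor$ and $0<\alpha<1$. Let $U$ be the data of a fixed set of tasks, and let $\List$ be a nonempty list of at most $e^\ell$ orbits determined by $U$. Then $U$ and the data of $b$ further tasks determine a nonempty list $\List'$ with
\begin{align}
\log|\List'|&\le D\Big(5+\log\frac1\alpha+\frac{\ell}{\alpha bk}\Big),\label{eq:size}\\
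\E\min_{\theta\in\List'}\LL(\theta)&\le\E\min_{\theta\in\List}\LL(\theta)+2c\sqrt{d/k}+\alpha.\label{eq:loss}
\end{align}
\end{lem}

\begin{proof}
Fix rules for all choices and ties. Let $\theta$ minimize $\LL$ over $\List$. It is a function of $(\omega,U)$, and its conditional entropy given $U$ is at most $\ell$.

List the new examples task by task as $Z_j=(X_j,Y_j)$, $j\in[bm]$. The chain rule for mutual information gives
\[
\sum_{j=1}^{bm}I(\theta;Z_j\mid U,Z_1,\dots,Z_{j-1})\le\ell.
\]
At least $bk$ positions are preceded by $k$ or more examples of their own task. For one such position $j$, with $W=(U,Z_1,\dots,Z_{j-1})$, we therefore have
\begin{equation}\label{eq:info}
I(\theta;X_j\mid W)\le\kappa:=\frac{\ell}{bk}.
\end{equation}
The position $j$ depends on the prior but is not random. Let $i$ be its task.

Let $g$ minimize the empirical risk over the orbit $\theta$ on the first $k$ examples of task $i$. Then $g$ is a function of $(\theta,W)$. Given $(\omega,U)$, the orbit $\theta$ is fixed and these examples are i.i.d.\ from $P_i$. By (F1) and Lemma \ref{lem:elim},
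\begin{equation}\label{eq:erm}
\E\,\LL_{P_i}(g)\le\E\,\LL(\theta)+2c\sqrt{d/k}.
\end{equation}

Put $\lambda=1+\kappa/\alpha$ and $\eta=\alpha e^{-\lambda}$. Let $Q_w$ be the law of $X_j$ given $W=w$, and let $\mathcal C_w\subset\HH$ be the cover given by (F2) for $Q_w$ and $\eta$. Define
\[
\List'=\{[h]:h\in\mathcal C_W\}.
\]
This list depends only on $W$. It satisfies \eqref{eq:size}, because $\log(1/\eta)=1+\log(1/\alpha)+\kappa/\alpha$.

Choose $g'\in\mathcal C_W$ with $Q_W(g\ne g')\le\eta$, as a function of $(\theta,W)$. Let $G$ be the event $g(X_j)\ne g'(X_j)$. Given $W=w$, this event is determined by $(\theta,X_j)$. Under the product of the conditional laws of $\theta$ and $X_j$, it has probability at most $\eta$. Apply (F3) to the joint conditional law and this product, with $\psi=\lambda\mathbf 1_G$:
\[
\lambda\,\PP(G\mid W=w)\le I(\theta;X_j\mid W=w)+\log(1+\eta e^\lambda)\le I(\theta;X_j\mid W=w)+\alpha.
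\]
Averaging over $w$ and using \eqref{eq:info} gives $\PP(G)\le(\kappa+\alpha)/\lambda=\alpha$.

Given $(\omega,W)$, the models $g$ and $g'$ are fixed and $Z_j$ has law $P_i$. Hence
\[
\E\,\LL_{P_i}(g')\le\E\,\LL_{P_i}(g)+\PP(G)\le\E\,\LL_{P_i}(g)+\alpha.
\]
Finally, $[g']\in\List'$, and $\LL([g'])\le\LL_{P_i}(g')$ by Lemma \ref{lem:elim}. Together with \eqref{eq:erm}, this proves \eqref{eq:loss}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
\emph{Step 1. Reduction to a prior.}
A learner assigns a number in $[0,1]$ to each pair of a data set and a test input. So the learners form a compact convex set in the product topology. For fixed $\omega$, the expected excess risk is affine in the learner. It is also continuous, being a uniformly convergent sum over countably many data sets and test examples. By (F5), it suffices to prove the bound on average over an arbitrary finitely supported prior, with a learner that knows the prior.

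\emph{Step 2. Shortening the list.}
From the source tasks, form $r$ disjoint batches of $b=\lfloor n/(2r)\rfloor$ tasks. There remain $b'=n-1-rb\ge n/4$ source tasks. With $k=\lfloor m/2\rfloor$, we have $k\ge m/3$ and $bk\ge nm/(12r)$. Set
\[
\rho=2(\log K)^{1/r}\ge2,\qquad \alpha=\frac{\rho D}{bk}\le\frac{24\,r(\log K)^{1/r}D}{nm}.
\]
If $\alpha\ge1$, the claimed bound holds trivially for $C\ge24$. So assume $\alpha<1$.

Start from $\List_0=\Theta$ and $\ell_0=\log K$, and apply Lemma \ref{lem:list} once per batch. This gives lists $\List_t$ with $\log|\List_t|\le\ell_t$, where
\[
\ell_{t+1}=\ell_t/\rho+D\big(5+\log(1/\alpha)\big).
\]
Since $\rho\ge2$, $\rho^r\ge\log K$ and $1/\alpha\le nm/D$,
\begin{equation}\label{eq:final-size}
\ell_r\le1+2D\big(5+\log(nm/D)\big).
\end{equation}
Moreover,
\begin{equation}\label{eq:final-loss}
\E\min_{\theta\in\List_r}\LL(\theta)\le\E\inf_{h\in\HH}\LL_{P_1}(h)+2cr\sqrt{d/k}+r\alpha.
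\end{equation}

\emph{Step 3. Choosing an orbit.}
Condition on $\omega$ and the data used so far. For an orbit $\theta$, let $F_\theta$ be its smallest empirical risk on a task, averaged over the $b'$ remaining source tasks. By (F1) and Lemma \ref{lem:elim},
\[
\LL(\theta)-c\sqrt{d/m}\le\E F_\theta\le\LL(\theta).
\]
One example changes $F_\theta$ by at most $1/(b'm)$. Let $\hat\theta$ minimize $F_\theta$ over $\List_r$, and let $\theta^*$ minimize $\LL$ over $\List_r$. Then
\[
\LL(\hat\theta)\le F_{\theta^*}+\max_{\theta\in\List_r}(\E F_\theta-F_\theta)+c\sqrt{d/m}.
\]
By (F4), the conditional expectation satisfies
\begin{equation}\label{eq:select}
\E\,\LL(\hat\theta)\le\LL(\theta^*)+\sqrt{\ell_r/(2b'm)}+c\sqrt{d/m}.
\end{equation}

\emph{Step 4. Choosing the transport.}
Return an empirical risk minimizer over $\hat\theta$ on the target sample. This sample has not been used, so by (F1) the expected risk is at most $\E\,\LL(\hat\theta)+2c\sqrt{d/m}$. Combining this with \eqref{eq:final-size}--\eqref{eq:select} and the bound on $\alpha$ proves the theorem.
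\end{proof}

\subsection{Discussion}

We now combine the two statistical bounds, and then identify classes and groups for which the conjecture does hold.

\paragraph{The cost of pooling.}
Ideally, of order $d$ examples per task and $D$ examples in total would suffice. Let $\Lambda(K)$ be the infimum of the numbers $\Lambda\ge1$ with the following property: every problem satisfying Assumption \ref{asp} has $\EE(n,m)\le1/4$ whenever $m\ge\Lambda d$ and $nm\ge\Lambda D$. The bound \eqref{eq:old} gives an overhead of order $\log K$.

\begin{coro}\label{cor:overhead}
There are universal constants $c_1,C_1>0$ such that, for all large $K$,
\[
c_1\sqrt{\frac{\log\log K}{\log\log\log K}}\ \le\ \Lambda(K)\ \le\ C_1(\log\log K)^2.
\]
\end{coro}

\begin{proof}
Take $r=\lceil\log\log K\rceil$ and $\Lambda=C'r^2$. If $n\ge4r$, each term in Theorem \ref{thm:upper} tends to zero uniformly as $C'\to\infty$. If $n<4r$, then $m\ge C'D/4$, and (F1) applies to $\HH$ on the target sample alone. This proves the upper bound.

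For the lower bound, apply the first part of Theorem \ref{thm:lower} with $m\ge2$, $n=m+2$ and $\delta=1/8$. Then $d=1$, $nm\ge mD$ and $\EE(n,m)\ge3/8$. The double logarithm of the bound on the number of orbits is at most $C''m^2\log m$, for a universal $C''$. Hence $\Lambda(K)\ge m$ whenever $C''m^2\log m\le\log\log K$.
\end{proof}

The upper bound would be false if the tasks only shared an optimal orbit. In the proof of Theorem \ref{thm:counter}, keep the single level $n=q=4m$. Then $d=1$, $nm=mD$, and there are at most $2^{16m^2}$ orbits. Draw $A$ uniformly, and let task $i$ be uniform on the row $\bar x_i$, labelled by $A$. One orbit fits all tasks exactly. Yet a test point is unseen with probability at least $3/4$, and its label is then an independent fair bit. Every learner has risk at least $3/8$, so the overhead in this weaker model is $\Omega(\sqrt{\log K})$.

\paragraph{Feasibility for parametric models.}
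For an orbit $\theta$ and $k=d+1$, let
\[
E_\theta=\{(\bar x,\bar y)\in\X^k\times\{0,1\}^k:\ \bar y\in\Img_\theta(\bar x)\}.
\]
These are the realizability predicates that \cite{ali} introduced for meta-learning. They give a sufficient condition for the conjecture.

\begin{prop}\label{prop:tame}
Let $D<\infty$ and $k=d+1$. If the family $\{E_\theta\}$ has VC dimension at most $v$, where $1\le v<\infty$, then $d(n)=d$ for all $n\ge4(k+1)2^kv$. Such a $v$ exists if $\T$ is finite. It also exists if $\HH$ and $\T$ are definable families in $(\R,+,\cdot,<,\exp)$.
\end{prop}

\begin{proof}
Fix $n$ rows of length $k$. The product $\prod_i\Img_\theta(\bar x_i)$ is determined by the trace of $E_\theta$ on at most $n2^k$ pairs. By Sauer's lemma there are at most $(en2^k/v)^v$ different products. Since $k>d$, each contains at most a fraction $(1-2^{-k})^n$ of all label matrices. With $u=n/(2^kv)$, the covering \eqref{eq:cover} would therefore require
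\[
u\le1+\log u+k\log4.
\]
For $u\ge4(k+1)$, the right side is at most $u/e+0.35u<u$. Hence $d(n)<k$.

If $\T$ is finite, the trace of $E_{[h]}$ on $w$ pairs is determined by the values of $h$ at no more than $wk|\T|$ points. Shattering requires $2^w\le(wk|\T|+1)^D$, so $w$ is bounded.

In the definable case, $E_{[h]}$ is defined by an existential quantifier over the parameters of $T$, so these sets form a definable family. The structure is o-minimal \cite{wilkie}, and definable families in o-minimal structures have finite VC dimension \cite{lask}.
\end{proof}

This covers, for instance, ReLU and sigmoid networks of a fixed fully connected architecture under translations, rotations or the full affine group.

\paragraph{Feasibility under changes of viewpoint.}
For arbitrary classes, we can say exactly which affine groups satisfy the conjecture.

\begin{coro}\label{cor:affine}
Let $\T$ be a group of invertible affine maps of $\R^p$, $p\ge1$, acting on inputs only. Conjecture \ref{conj} holds for every class closed under $\T$ if and only if $\T$ is finite. If $\T$ is infinite, then for every $q>p+2$ some such class has $d\le p+2$ and $q\le d(n)\le D\le q+1$ for all $n$.
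\end{coro}

\begin{proof}
Proposition \ref{prop:tame} covers finite groups. Otherwise, choose a countably infinite subgroup $\Gamma\subset\T$. The coefficients of its maps generate a countable field $\mathbb F\subset\R$. Choose points $a_t\in\R^p$, $t\in\Z$, whose coordinates are jointly algebraically independent over $\mathbb F$. Then $\iota(t,s)=s(a_t)$ is an injection of $\Z\times\Gamma$ into $\R^p$ that commutes with the action of $\Gamma$. With $\BB$ from the proof of Theorem \ref{thm:counter}, let
\[
\HH=\{T(\iota(B)):\ T\in\T,\ B\in\BB\}.
\]
The rows used there, mapped by $\iota$, show that $d(n)\ge q$. We claim that for $T\in\T$ and $B,B'\in\BB$,
\begin{equation}\label{eq:rigid}
|T(\iota(B))\cap\iota(B')|\ge p+2\quad\Longrightarrow\quad T\in\Gamma.
\end{equation}
Given \eqref{eq:rigid}, property (a) shows that distinct sets in one orbit of $\HH$ share at most $p+1$ points. Property (b) shows that any two distinct sets in $\HH$ share at most $q$ points. Then \eqref{eq:meet} gives the bounds on $d$ and $D$.

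To prove \eqref{eq:rigid}, recall that $B$ and $B'$ each have at most one point above each $t$. So there are a set $J\subset\Z$ of size $p+2$, an injection $\sigma:J\to\Z$, and maps $s_t,s_t'\in\Gamma$ with $T(s_t(a_t))=s_t'(a_{\sigma(t)})$ for $t\in J$. Put $u_t=s_t(a_t)$ for $t\in J$, and $u_t=a_t$ otherwise. The coordinates of the $u_t$ are still algebraically independent over $\mathbb F$, and for suitable $\phi_t\in\Gamma$,
\[
T(u_t)=\phi_t(u_{\sigma(t)}),\qquad t\in J.
\]
Let $\mu_t(u)$, $t\in J$, be the signed maximal minors of the $(p+1)\times(p+2)$ matrix with columns $(1,u_t)$, where $\mu_t$ omits column $t$. They satisfy $\sum_t\mu_t=0$ and $\sum_t\mu_tu_t=0$. Since $T$ is affine,
\[
\sum_{t\in J}\mu_t(u)\,\phi_t(u_{\sigma(t)})=0.
\]
This is a polynomial relation over $\mathbb F$, so it holds identically in the variables $u_t$.

Fix distinct $t,t'\in J$ and restrict the identity to the subspace $u_t=u_{t'}$. There $\mu_t=-\mu_{t'}$ is a nonzero polynomial and all other minors vanish. Hence $\phi_t(u_{\sigma(t)})=\phi_{t'}(u_{\sigma(t')})$ on this subspace. Unless $\{\sigma(t),\sigma(t')\}=\{t,t'\}$, the two arguments vary independently, which is impossible for invertible maps. So $\sigma$ preserves every pair in $J$, and $\phi_t=\phi_{t'}$. As $|J|\ge3$, it follows that $\sigma$ is the identity and all $\phi_t$ equal one map $\phi\in\Gamma$. Thus $T$ and $\phi$ agree on $p+1$ affinely independent points, and $T=\phi$.
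\end{proof}

\section{Conclusion}

Eliminating the transports task by task settles the Ben-David--Schuller conjecture in the negative, and shows that finite VC dimension alone does not let any learner pool small samples from related tasks. With $K$ orbits, pooling is feasible at an overhead polynomial in $\log\log K$, and a power of $\log\log K$ is necessary. We have not determined the exponent, which lies between $1/2$ and $2$. The learner of Theorem \ref{thm:upper} comes from a minimax argument, and an efficient version remains to be found.

\end{document}
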